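# On Confidence Bounds for the Number of Local Optima under Dependent Restarts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lower confidence bounds for the number $\nu$ of local optima are usually calibrated on independent restarts and basins of equal size. We show that this case remains asymptotically least favourable when the starting points form any stationary reversible Markov chain, whatever the basin sizes and the mixing time. The comparison covers the whole distribution of the number of distinct optima found in $o(\nu)$ restarts. It also holds when the forward–backward symmetry of the chain fails at $o(\sqrt\nu)$ of the restarts. In this wider class, neither $o(\cdot)$ can be replaced by $O(\cdot)$.

## 1 Introduction

A local search procedure maps each point of a finite search space to a local optimum. The number $\nu$ of these optima is a common measure of the difficulty of a landscape, but it can seldom be found by enumeration. Instead one restarts the search $t$ times, records the optima $Y_1,\dots,Y_t$, and infers $\nu$ from the repetitions. Let $K_t$ be the number of distinct optima found, and let $T$ be the index of the first repetition. A bar will mark the same quantities in the *isotropic* case, where the $Y_i$ are independent and uniform on the $\nu$ optima.

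Eremeev and Reeves [1, Prop. 2] proved that, among independent and identically distributed restarts, the isotropic case maximizes $P\{T>t\}=P\{K_t=t\}$. Lower confidence bounds based on $T$ are therefore valid for all basin sizes. They conjectured a similar property for the Schnabel census, which uses $K_t$. For such restarts the inequality $P\{K_t\ge k\}\le P\{\bar K_t\ge k\}$ follows from a majorization theorem of Wong and Yue [2]. Other statistics can certify larger values of $\nu$ when the basins are uneven, and the optimal order of the sample size for the associated testing problem is now known [3, 4]. All of these results assume independence.

Independence is lost if, for example, each starting point is obtained by flipping a few bits of the previous one. The starting points then form a Markov chain, which may mix very slowly, and we observe only a function of it.

Less is known about dependent samples. Kim, Montenegro, Peres and Tetali [5] bound the first self-intersection time of a chain using its mixing properties. They also report a theorem of Nazarov and Peres, which needs no mixing and gives order $\sqrt N$ for reversible chains on $N$ states whose stationary probabilities have bounded ratios. Non-backtracking walks are treated in [6, 7], and Aldous [8] compares the cover time of a reversible chain with that of independent sampling. These results give orders of magnitude for the first collision or for complete coverage. A confidence level for the census requires the actual tail probabilities of $K_t$.

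Our main result, Theorem 1, implies that for every stationary reversible chain of starting points and all $t,k$,

$$P\{K_t\ge k\}\le P\{\bar K_t\ge k\}+C(t/\nu)^{1/10}+8/\sqrt\nu, \tag{1}$$

where $C$ is an absolute constant. There is no assumption on the basins, the size of the search space or the mixing time. The case $k=t$ extends Proposition 2 of [1] to dependent restarts, up to an error term that cannot be omitted. The other values of $k$ do the same for the census conjecture, and here the number of repetitions may be as large as $o(\nu)$.

The proof uses one martingale running forwards in time and one running backwards. This device goes back to Lyons and Zheng [9]; see [10] for finite chains. Our contribution is a pair of potential functions whose errors cancel and which reproduce the isotropic mean to all orders in $t/\nu$. The last step is a Poisson coupling in the spirit of Freedman [11].

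Sect. 2 sets up the model and treats the census, the repetition times and the maximal first repetition time. Sect. 3 gives a numerical illustration and examples showing that the restrictions are needed. Sect. 4 lists open questions.

## 2 Confidence Bounds for the Number of Optima

A *restart scheme* is a finite Markov chain $X_1,\dots,X_t$, not necessarily homogeneous, with outcomes $Y_i=f_i(X_i)$ in a set of $\nu$ optima. Random bits used by the local search may be included in $X_i$. Put

$$u_i(a)=P\{Y_{i+1}=a\mid X_i\}.$$

Call an index $1<i<t$ *balanced* if also $P\{Y_{i-1}=a\mid X_i\}=u_i(a)$ almost surely for every $a$. Let $q$ be the number of unbalanced indices, counting $1$ and $t$ among them. By the Markov property, $u_i$ is the law of $Y_{i+1}$ given $X_1,\dots,X_i$. If $i$ is balanced, it is also the law of $Y_{i-1}$ given $X_i,\dots,X_t$.

We call the scheme *reversible* if the chain is stationary and reversible and all the $f_i$ coincide. Then $q\le2$. Examples are independent identically distributed restarts, symmetric random moves from a uniform starting point, and a Metropolis chain in equilibrium. Concatenating $j$ independent reversible schemes, each with its own chain and its own local search, gives $q\le 2j$.

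Write $S_i=\{Y_1,\dots,Y_i\}$, and let $R=t-K_t$ be the number of repetitions. The conditional probability that restart $i+1$ gives a repetition is

$$h_i=\sum_{a\in S_i}u_i(a).$$

We shall compare sums of the $h_i$ with

$$\lambda(n)=n-\nu(1-e^{-n/\nu}).$$

For $0\le n\le\nu$ we have $n^2/(3\nu)\le\lambda(n)\le n^2/(2\nu)$ and $0\le\lambda'(n)\le n/\nu$.

Two standard inequalities will be used [12]. A centred random variable $\xi$ with range of length $c$ satisfies $Ee^{\theta\xi}\le e^{\theta^2c^2/8}$ (Hoeffding's lemma). If changing any one of $n$ independent arguments changes a function by at most $c$, then it exceeds its mean by $y$ with probability at most $e^{-2y^2/(nc^2)}$ (the bounded differences inequality).

**Proposition 1.** *Let $I$ be a fixed set of $n$ balanced indices, where $1\le n\le\nu/2$, and put $x=n/\nu$. For every $y\ge0$,*

$$P\Big\{\sum_{i\in I}h_i\le\lambda(n)-y\Big\}\le\exp\Big(-\frac{y^2}{3nx^2}\Big).$$

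*Proof.* Let $G(a)=\sum_{i\in I}u_i(a)\mathbf 1\{a\notin S_i\}$, so that

$$\sum_{i\in I}h_i=n-\sum_aG(a). \tag{2}$$

For $g\ge0$ define

$$V(g)=\int_0^g e^{\min(s,x)}ds,\qquad \rho(g)=g-e^{-x}V(g),\qquad \delta(g)=\int_0^g\min(s,x)\,ds.$$

Let $J(g)=1-(1+x-g)e^{g-x}$ for $g\le x$, and $J(g)=0$ for $g>x$. Direct calculation gives

$$V'(g)=1+V(\min(g,x)),\quad 1\le V'\le e^x,\quad \rho'+J'=J,\quad -x\le J'\le0,\quad 0\le J\le x^2/2.$$

Consequently, for all $g,u\ge0$,

$$V(g+u)-V(g)-uV(\min(g+u,2x))\le u-\delta(u), \tag{3}$$

$$(\rho+J)(g+u)-(\rho+J)(g)-uJ(g+u)\le x\,\delta(u). \tag{4}$$

Indeed, the left side of (3) equals

$$u-\int_g^{g+u}\big[V(\min(g+u,2x))-V(\min(s,x))\big]ds,$$

and the integrand is at least $\min(g+u-s,x)$. The left side of (4) equals $\int_g^{g+u}[J(s)-J(g+u)]\,ds$, and this integrand is at most $x\min(g+u-s,x)$. Put $D=\sum_{i\in I}\sum_a\delta(u_i(a))$.

a) *The backward scan.* Give each optimum a counter, initially zero, and visit the indices $i\in I$ in decreasing order. At index $i$, first add $u_i(a)$ to the counter of every $a$, and then reset the counter of $Y_{i-1}$ to zero. If $a\notin S_i$, the contribution $u_i(a)$ is never erased. Hence the final counter of $a$ is at least $G(a)$.

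Let $g_i(a)$ be the counter just before index $i$ is processed. It is determined by $X_i,\dots,X_t$. Set

$$\xi_i=V\big(\min\{g_i(Y_{i-1})+u_i(Y_{i-1}),\,2x\}\big).$$

The reset lowers the sum of $V$ over the counters by at least $\xi_i$. Since $i$ is balanced, (3) shows that the whole step increases this sum by at most

$$1-\sum_a\delta(u_i(a))+E(\xi_i\mid X_i,\dots,X_t)-\xi_i.$$

Summing over $I$ and using the monotonicity of $V$, we get

$$\sum_aV(G(a))\le n-D+M^-, \tag{5}$$

where $M^-=\sum_{i\in I}[E(\xi_i\mid X_i,\dots,X_t)-\xi_i]$ is a sum of martingale differences in reversed time.

b) *The forward scan.* Let $\gamma_i(a)$ be the part of $G(a)$ contributed by indices smaller than $i$, and put

$$\Phi_i=\sum_a\big[\rho(\gamma_i(a))+J(\gamma_i(a))\mathbf 1\{a\notin S_i\}\big].$$

Then $\Phi_1\le\nu J(0)$ and $\Phi_t\ge\sum_a\rho(G(a))$. Also $\Phi_{i+1}\le\Phi_i$ for $i\notin I$. For $i\in I$ set

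$$\zeta_i=J\big(\gamma_i(Y_{i+1})+u_i(Y_{i+1})\big)\mathbf 1\{Y_{i+1}\notin S_i\}.$$

Applying (4) to each $a\notin S_i$ gives

$$\Phi_{i+1}-\Phi_i\le x\sum_a\delta(u_i(a))+E(\zeta_i\mid X_1,\dots,X_i)-\zeta_i.$$

Therefore

$$\sum_a\rho(G(a))\le\nu J(0)+xD+M^+, \tag{6}$$

where $M^+=\sum_{i\in I}[E(\zeta_i\mid X_1,\dots,X_i)-\zeta_i]$ is a sum of forward martingale differences.

c) Multiply (5) by $e^{-x}$ and add (6). Since $x\le1/2<e^{-x}$, the terms containing $D$ have a non-positive sum. Moreover $e^{-x}n+\nu J(0)=\nu(1-e^{-x})$. By (2),

$$\sum_{i\in I}h_i\ge\lambda(n)-e^{-x}M^--M^+.$$

We have $0\le e^{-x}\xi_i\le2x$ and $0\le\zeta_i\le x/4$. Apply Hoeffding's lemma to each martingale in its own direction of time, and combine the two bounds by Hölder's inequality with exponents $9/8$ and $9$. This gives

$$E\exp\{\theta(e^{-x}M^-+M^+)\}\le\exp\{\theta^2n(9x/4)^2/8\}.$$

Optimizing over $\theta>0$ bounds the required probability by $\exp\{-32y^2/(81nx^2)\}$, which is at most the stated value. □

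### 2.1 Schnabel Census Procedure

Proposition 1 immediately yields a finite-sample bound with explicit constants.

**Proposition 2.** *Suppose the scheme has at least $n$ balanced indices, where $1\le n\le\nu/2$, and put $x=n/\nu$. For $0\le r<\mu\le\lambda(n)$,*

$$P\{K_t\ge t-r\}\le\exp\Big(-\frac{(\lambda(n)-\mu)^2}{3nx^2}\Big)+e^{-\mu}\Big(\frac{e\mu}{r}\Big)^r,$$

*where the last factor is $1$ for $r=0$.*

*Proof.* Let $H=\sum_{i<t}h_i$ and $0<z\le1$. Since $1-(1-z)h_i\le e^{-(1-z)h_i}$, successive conditioning gives $E[z^Re^{(1-z)H}]\le1$. Thus

$$P\{R\le r,\ H\ge\mu\}\le z^{-r}e^{-(1-z)\mu}.$$

Take $z=r/\mu$, or let $z\to0$ if $r=0$, and bound $P\{H<\mu\}$ by Proposition 1. □

To recover the isotropic probabilities themselves we need a coupling.

**Proposition 3.** *For $i<t$ let $p_i$ be a function of $X_1,\dots,X_i$ with $0\le p_i\le h_i$. Suppose that $\sum p_i\le\mu$ and $\sum p_i^2\le v$ for constants $\mu,v$. On an enlarged probability space there are a Poisson variable $N$ of mean $\mu$ and an integer variable $\Delta$ with $E\Delta^2\le v$ such that*

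- *$R\ge N-\Delta$ on the event $\sum p_i=\mu$;*
- *$R\le N-\Delta$ on the event that $p_i=h_i$ for all $i$.*

*Proof.* Retain a repetition at restart $i+1$ with probability $p_i/h_i$, using fresh randomness. Let $B_i$ indicate a retained repetition. If $B_i=0$, put $N_i=0$. If $B_i=1$, put $N_i=j$ with probability $e^{-p_i}p_i^{j-1}/j!$ for $j\ge1$, and put $N_i=0$ with the remaining probability.

Given the past, $B_i$ is Bernoulli and $N_i$ is Poisson, both of mean $p_i$. As $N_iB_i=N_i$, the conditional mean of $(N_i-B_i)^2$ is $p_i^2$. Hence the martingale $\Delta=\sum_{i<t}(N_i-B_i)$ satisfies $E\Delta^2\le v$.

Finally, let $N_t$ be conditionally Poisson of mean $\mu-\sum p_i$, and put $N=\sum_{i\le t}N_i$. Successive conditioning gives $Ez^N=e^{-(1-z)\mu}$ for $0\le z\le1$, so $N$ is Poisson of mean $\mu$. Both inequalities follow from $\sum B_i=N-N_t-\Delta$. □

**Theorem 1.** *There is an absolute constant $C$ such that, for every restart scheme with $\nu$ optima, $t$ restarts and $q$ unbalanced indices, and for every $k$,*

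$$P\{K_t\ge k\}\le P\{\bar K_t\ge k\}+C\Big(\frac t\nu\Big)^{1/10}+\frac{4q}{\sqrt\nu}.$$

*Proof.* Below, $C$ denotes absolute constants that may change from line to line. We may assume that $t/\nu\le e^{-3}$ and that $r=t-k$ is a non-negative integer.

Let $Q_\mu$ be the Poisson distribution function with mean $\mu$. By Stirling's formula every Poisson point probability is at most $\mu^{-1/2}$. Also, $-\partial Q_\mu(j)/\partial\mu$ is the point probability at $j$. Hence, for integers $j,j'$ and $0\le\mu'\le\mu$ with $\mu>0$,

$$|Q_{\mu'}(j')-Q_\mu(j)|\le\frac{|j-j'|+2(\mu-\mu')}{\sqrt\mu}. \tag{7}$$

a) *An arbitrary scheme.* Let $I$ consist of all $n=t-q$ balanced indices. Put $x=n/\nu$, $\lambda=\lambda(n)$ and $\varepsilon=x^{1/3}$. We show that

$$P\{R\le r\}\le Q_\lambda(r)+Cx^{1/10}. \tag{8}$$

Since $Q_\lambda(r)\ge1-\lambda$, we may assume that $\lambda\ge\varepsilon>0$.

Proposition 1 alone does not exclude that the sum of the $h_i$ comes from a few large terms. In that case a Poisson comparison could fail. To exclude it, put

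$$m=\lceil\lambda/\varepsilon\rceil,\qquad m_*=nx^{2/3},\qquad y=nx^{4/3}\sqrt{6\ln(1/x)}.$$

Then $1\le m\le2\lambda/\varepsilon\le m_*<n$. The number of subsets $I'\subset I$ of size $n-m$ is at most $(en/m_*)^{m_*}\le x^{-m_*}$. For each of them, Proposition 1 gives

$$P\Big\{\sum_{i\in I'}h_i\le\lambda(n-m)-y\Big\}\le x^{2m_*}.$$

Thus, except with probability $x$, every such sum exceeds $\lambda-b$, where

$$b=mx+y\le C\lambda x^{3/10}.$$

On this event,

$$\sum_{i\in I}\min(h_i,\varepsilon)\ge\lambda-b. \tag{9}$$

Indeed, if at least $m$ of the $h_i$ exceed $\varepsilon$, the sum is at least $m\varepsilon\ge\lambda$. Otherwise some $I'$ avoids all of them.

Next put $\mu=\lambda-\varepsilon\sqrt\lambda\ge0$. Since $\lambda\ge nx/3$, Proposition 1 shows that

$$\sum_{i\in I}h_i\ge\mu \tag{10}$$

except with probability $\exp(-x^{-1/3}/9)\le9\varepsilon$.

Let $p_i=e_i=0$ for $i\notin I$. For $i\in I$ define recursively

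$$e_i=\min\Big\{(h_i-\varepsilon)_+,\ b-\sum_{j<i}e_j\Big\},\qquad p_i=\min\Big\{\min(h_i,\varepsilon)+e_i,\ \mu-\sum_{j<i}p_j\Big\}.$$

Then $0\le p_i\le h_i$ and

$$\sum p_i=\min\Big\{\mu,\ \sum_{i\in I}h_i,\ b+\sum_{i\in I}\min(h_i,\varepsilon)\Big\}.$$

This equals $\mu$ when (9) and (10) hold. Moreover $p_i^2\le\varepsilon p_i+e_i$, so in all cases

$$\sum p_i^2\le\varepsilon\lambda+b\le C\lambda x^{3/10}.$$

Take $d=\lfloor x^{1/10}\sqrt\lambda\rfloor$. Proposition 3 and Chebyshev's inequality give

$$P\{R\le r\}\le Q_\mu(r+d)+\frac{C\lambda x^{3/10}}{(d+1)^2}+x+9\varepsilon.$$

Together with (7), this proves (8).

We also have $\lambda(t)-\lambda(n)\le qt/\nu$ and $\sqrt{\lambda(t)}\ge t/\sqrt{3\nu}$. Another application of (7) therefore gives

$$P\{R\le r\}\le Q_{\lambda(t)}(r)+C(t/\nu)^{1/10}+4q/\sqrt\nu. \tag{11}$$

b) *The isotropic scheme.* Now put $x=t/\nu$, $\lambda=\lambda(t)$ and $\varepsilon=x^{1/3}$. It remains to show that

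$$P\{\bar R\le r\}\ge Q_\lambda(r)-Cx^{1/10}. \tag{12}$$

Here $h_i=\bar K_i/\nu\le x$, and $H=\sum_{i<t}h_i$ satisfies

$$EH=E\bar R=t-\nu\big(1-(1-1/\nu)^t\big)\le\lambda.$$

If $\lambda<\varepsilon$, then (12) follows from Markov's inequality. Otherwise put $\mu=\lambda+\varepsilon\sqrt\lambda\le2\lambda$. Changing one outcome changes $H$ by at most $x$, so the bounded differences inequality gives

$$P\{H>\mu\}\le\exp(-2x^{-1/3}/3)\le2\varepsilon.$$

Apply Proposition 3 with $p_i=\min\{h_i,\mu-\sum_{j<i}p_j\}$ and $v=2x\lambda$. On the event $H\le\mu$ we have $p_i=h_i$ for all $i$. With $d=\lfloor x^{1/10}\sqrt\lambda\rfloor$ we obtain

$$P\{\bar R\le r\}\ge Q_\mu(r-d)-\frac{2x\lambda}{(d+1)^2}-2\varepsilon.$$

By (7) this proves (12), and the theorem follows from (11) and (12). □

For $0<\alpha<1$, let $L(k,t,\alpha)$ be the smallest number of optima for which $P\{\bar K_t\ge k\}\ge\alpha$. This is the lower confidence limit computed in [1] under the isotropic assumption.

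**Corollary 1.** *For every restart scheme,*

$$P\{L(K_t,t,\alpha)>\nu\}\le\alpha+C(t/\nu)^{1/10}+4q/\sqrt\nu.$$

*Proof.* Let $k$ be the smallest integer with $P\{\bar K_t\ge k\}<\alpha$ for the true value of $\nu$. The event in question implies $K_t\ge k$, so Theorem 1 applies. □

Thus the isotropic limit keeps its nominal level asymptotically whenever $t=o(\nu)$ and $q=o(\sqrt\nu)$.

### 2.2 The Repetition Times

Consider an infinite reversible scheme. Let $T_m$ be the index of the restart giving the $m$-th repetition, so that $T_1=T$. For these times the comparison needs no restriction on $t$.

**Corollary 2.** *There is an absolute constant $C$ such that, for every reversible scheme and all $m,t\ge1$,*

$$P\{T_m\le t\}\ge P\{\bar T_m\le t\}-C(m/\nu)^{1/40}.$$

*Proof.* We may assume that $m/\nu$ is below a small absolute constant. Put $t_0=\lceil\nu(m/\nu)^{1/4}\rceil$. The event $T_m>t$ is the event $K_t\ge t-m+1$, so Theorem 1 covers $t\le t_0$.

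For $t>t_0$, use $P\{T_m>t\}\le P\{T_m>t_0\}$ and (11). Since $\lambda(t_0)\ge\sqrt{m\nu}/3\ge2m$, Chebyshev's inequality gives $Q_{\lambda(t_0)}(m-1)\le12/\sqrt{m\nu}$, which is absorbed in the error term. □

### 2.3 The Maximal First Repetition Time

As in [1], cut the outcomes into consecutive segments, each ending as soon as it contains a repeated optimum. Let $T^{(s)}$ be the greatest length among the first $s$ segments. The later segments need not begin in equilibrium, so a separate argument is required.

**Proposition 4.** *Fix $s$. As $\nu\to\infty$, uniformly over all reversible schemes and all $t$,*

$$P\{T^{(s)}>t\}\le P\{\bar T^{(s)}>t\}+o(1).$$

*Proof.* For $t\le2$ the isotropic probability tends to $1$. Let $3\le t\le\nu^{3/5}$, and put

$$\mu=(\lambda(t-2)-\nu^{-1/20})_+,\qquad H_w=\sum_{i=w+1}^{w+t-1}\ \sum_{a\in\{Y_{w+1},\dots,Y_i\}}u_i(a).$$

For each fixed $w$, Proposition 1 applied to $X_{w+1},\dots,X_{w+t}$ gives $P\{H_w<\mu\}\le\exp(-\nu^{1/10}/3)$.

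Let $w_j$ be the number of restarts preceding segment $j$. Let $E_j$ be the event that this segment is longer than $t$ and $H_{w_j}\ge\mu$. Since $(1-h)e^h\le1$, successive conditioning shows that $E_j$ has probability at most $e^{-\mu}$ given the chain up to time $w_j$. The event is determined by the end of segment $j$. Hence none of $E_1,\dots,E_s$ occurs with probability at least $(1-e^{-\mu})^s$.

If none occurs but $T^{(s)}>t$, then the first long segment has $w_j\le(s-1)t$ and $H_{w_j}<\mu$. Consequently

$$P\{T^{(s)}>t\}\le1-(1-e^{-\mu})^s+st\exp(-\nu^{1/10}/3).$$

Uniformly in the present range, both $e^{-\mu}$ and $P\{\bar T>t\}=\prod_{i<t}(1-i/\nu)$ equal $e^{-t^2/(2\nu)}+o(1)$. Isotropic segments are independent, so the claim follows for these $t$. At $t=\lfloor\nu^{3/5}\rfloor$ the bound is $o(1)$, which also covers all larger $t$. □

## 3 Examples

### 3.1 A Finite Sample

For the vertex cover instance 'keller4', Table 1 of [1] reports $9805$ distinct optima in $10000$ independent restarts. The isotropic interval given there begins at $2.2\cdot10^5$. Suppose that the same count had come from an arbitrary reversible scheme.

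In Proposition 2 take $n=9998$, $r=195$, $\nu=1.9\cdot10^5$ and $\mu=239$. Then $\lambda(n)\approx258.5$, and the two terms are below $0.011$ and $0.014$. The same bound holds for smaller $\nu$, because we may add optima that are never reached. The hypothesis $\nu\le1.9\cdot10^5$ is therefore rejected at level $0.025$, with no information about mixing or basin sizes.

### 3.2 The Symmetry Assumption

The error term in (1) cannot be omitted. A stationary walk that jumps uniformly to one of the other optima is reversible and has $P\{K_2=2\}=1>P\{\bar K_2=2\}$.

Now fix $c>0$ and let $t=\lfloor c\sqrt\nu\rfloor$, so that $P\{\bar K_t=t\}\to e^{-c^2/2}$. A cyclic rotation through the optima from a uniform start is stationary and has $K_t=t$ surely. Here $q=t$. Thus reversibility cannot be dropped from (1), and $q=o(\sqrt\nu)$ cannot be relaxed to $q=O(\sqrt\nu)$.

Stationarity is needed too. Arrange the optima on a path, start at one end, and move forwards with probability $1-\nu^{-2}$ and backwards otherwise, holding at the ends when a move is impossible. The transition matrix is reversible, yet $P\{K_t=t\}\to1$.

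### 3.3 Long Runs

The restriction $t=o(\nu)$ is also necessary, even when $q$ is bounded.

**Proposition 5.** *For every $x>0$ there are schemes with $q\le6$ and $t/\nu\to x$ such that*

$$\liminf_{\nu\to\infty}\ \max_k\big(P\{K_t\ge k\}-P\{\bar K_t\ge k\}\big)>0.$$

*Proof.* Put $\ell=\lfloor x\nu/3\rfloor$, $y=\ell/\nu$ and $t=3\ell$. Give the optima independent fair signs. The scheme has three phases, each consisting of $\ell$ independent uniform draws.

1. Draw from the set $A$ of optima with a plus sign.
2. Draw from all optima, giving each drawn optimum a fresh fair sign.
3. Draw from the set $B$ of optima that now have a minus sign.

If $A$ or $B$ is empty, draw from all optima instead.

Let $X_i$ consist of $Y_i$ and the signs after draw $i$. This is a Markov chain. Indices interior to the first or third phase are clearly balanced. In the second phase the current signs are uniform conditionally on the draws of that phase, and hence independent of them. Its interior indices are therefore balanced as well, and $q\le6$.

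We use an elementary occupancy calculation. If $\ell=O(N)$ balls fall uniformly into $N$ cells and $\gamma=\ell/N$, then the number of empty cells among $z$ specified ones has mean $ze^{-\gamma}+O(1)$ and variance

$$ze^{-\gamma}(1-e^{-\gamma})-z^2\gamma e^{-2\gamma}/N+O(1). \tag{13}$$

In particular, $\bar U=\nu-\bar K_t$ has mean $\nu e^{-3y}+O(1)$ and variance $\nu\sigma^2+O(1)$, where $\sigma^2=e^{-3y}-(1+3y)e^{-6y}$.

Let $Z$ be the set of optima missed in the second phase. Their signs never change. Apart from the negligible case of an empty $A$ or $B$, the number $U=\nu-K_t$ counts the members of $Z\cap A$ missed in the first phase and the members of $Z\cap B$ missed in the third.

By the bounded differences inequality, $|A|$ and $|B|$ have sub-Gaussian fluctuations of order $\sqrt\nu$ about $\nu/2$. The same holds for $|Z\cap A|$ and $|Z\cap B|$ about $\nu e^{-y}/2$. Taylor expansion of the occupancy means gives

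$$E(U\mid Z,A,B)=e^{-2y}|Z|+2ye^{-3y}(|A|+|B|-\nu)+W, \tag{14}$$

where every fixed moment of $W$ is bounded. Formula (13) gives

$$E\operatorname{Var}(U\mid Z,A,B)=\nu\big[e^{-3y}(1-e^{-2y})-2ye^{-6y}\big]+o(\nu),$$

$$\operatorname{Var}|Z|=\nu\big[e^{-y}-(1+y)e^{-2y}\big]+O(1).$$

Given $Z$, the initial and final signs outside $Z$ are independent. Hence $|A|+|B|-\nu$ has conditional mean zero and conditional variance $(\nu-|Z|)/2$. Combining these facts,

$$EU=\nu e^{-3y}+O(1),\qquad \operatorname{Var}U=\nu\big[\sigma^2+2y^2e^{-6y}(1-e^{-y})\big]+o(\nu).$$

Both $U$ and $\bar U$ have fourth central moments $O(\nu^2)$. For $\bar U$ this follows from bounded differences. For $U$ it follows from (14) and bounded differences conditionally on $Z,A,B$.

Suppose the maximum in the statement tends to zero along a subsequence. Pass to a further subsequence on which $(U-\nu e^{-3y})/\sqrt\nu$ and $(\bar U-\nu e^{-3y})/\sqrt\nu$ converge in law. The first limit is then stochastically at least as large as the second. By the fourth moment bounds, both limits have mean zero and their variances differ. But stochastically ordered laws with the same finite mean coincide, which is a contradiction. □

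## 4 Conclusions and Further Work

The lower confidence bounds of [1] remain asymptotically valid when independence is replaced by stationarity and reversibility. For the census this holds throughout the range $t=o(\nu)$, and it survives $o(\sqrt\nu)$ unbalanced restarts. Both conditions are sharp in order for the class of schemes in Theorem 1. The exponent $1/10$ and the constant $C$ have not been optimized, so Proposition 2 is the appropriate tool for a finite sample.

Two questions are left open. The scheme in Proposition 5 changes its transition rule twice, and we do not know whether a single stationary reversible chain can violate the comparison asymptotically when $t$ is proportional to $\nu$. Also, tabu search and methods that perturb the last local optimum are generally not balanced, so our results do not cover them.
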